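# Private Learning of VC Classes with Sublogarithmic Dependence on Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Hsu (2011) showed that a hypothesis class on a continuous domain can be learned with differential privacy when the unlabeled data distribution is $\kappa$-smooth with respect to a public reference distribution. Their sample requirement grows as $\log\kappa$, and their lower bound shows that pure privacy permits nothing better. Under approximate privacy, smaller bounds are known for special classes, but the published bound for a general VC class is still of order $\log\kappa$.

We show that under approximate privacy every VC class can be learned with a sample requirement that grows as $(\log\kappa)^{2/3}$, up to factors polynomial in $\log\log\kappa$ and in the VC and dual VC dimensions. The result holds in the non-realizable case, and it retains the earlier dependence on accuracy and privacy up to logarithmic factors. It follows from a distribution-free theorem that replaces $\log|\math'G|$ by $(\log|\mathcal G|)^{2/3}$ in the bound for finite classes $\mathcal G$ of bounded VC dimension.

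## 1 Introduction

Without privacy, the VC dimension of a class determines how many examples are needed to learn it. Chaudhuri and Hsu (2011) showed that this fails under differential privacy, even for thresholds on the unit interval. They also gave a remedy. Suppose the learner knows a reference distribution $\mathcal U$, and the unlabeled data distribution has density at most $\kappa$ with respect to $\mathcal U$. Then $\alpha$-privacy, excess error $\epsilon$ and confidence $1-\delta$ can be achieved with

$$O\left(\Big(\frac1{\alpha\epsilon}+\frac1{\epsilon^2}\Big)\Big(d\log\frac\kappa\epsilon+\log\frac1\delta\Big)\right)$$

examples. Here $d$ is a doubling dimension, and the same argument works with the VC dimension. Since the reference distribution is chosen without looking at the data, $\kappa$ may be enormous. We ask whether the factor $\log\kappa$ can be reduced.

We show that it can, for every VC class. Let $V$ be the VC dimension, and let $V^*<2^{V+1}$ be the dual VC dimension. Our main result, Theorem 4, is an $(\alpha,\beta)$-private learner that uses

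$$O\left(\frac{V+\log(1/\delta)}{\epsilon^2}\right)+\frac{(\ln e\kappa)^{2/3}}{\alpha\epsilon}\cdot\mathrm{poly}\left(V,\,V^*,\,\ln\frac{\ln e\kappa}{\alpha\beta\delta\epsilon}\right)$$

examples. It outputs a majority vote of $O(\log(2/\epsilon))$ hypotheses. A proper learner achieves the same dependence on $\kappa$, with a larger power of $1/\epsilon$.

Our setting differs from that of Chaudhuri and Hsu in two ways: we allow $\beta>0$, and we assume finite VC dimension instead of finite doubling dimension. Section 3.3 shows that neither change alone allows an improvement in $\kappa$.

The idea is as follows. To select from $e^L$ hypotheses, the exponential mechanism needs log-weights that range over an interval of length about $L$. If $n$ examples contribute equally, each has influence $L/n$, so $n$ must be at least of order $L$. We instead let the data choose many small sets of hypotheses, called committees, which are never released. Inserting an example changes only a few committees, and moves each of them by at most two steps in a public graph. The logarithm of the degree of this graph is about $L^{2/3}$. We then run an exponential mechanism whose log-weights vary slowly along the graph, so that an example has influence about $L^{2/3}/n$.

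The result has three limitations. The algorithm is computationally inefficient. The polynomial in the bound has large degree, so the gain appears only when $\log\kappa$ is large compared with the other parameters. We also do not show that the exponent $2/3$ is optimal.

Section 2 sets up the model. Section 3 presents the algorithm, its guarantees and some examples. Most proofs are in the appendices.

### 1.1 Related work

The closest results are those of Chaudhuri and Hsu (2011) and Kasiviswanathan et al. (2008). The latter learn any finite class $\mathcal G$ from $O(\log|\mathcal G|)$ examples, and the former apply that learner to a cover built from $\mathcal U$. Haghtalab et al. (2020) study private query answering for VC classes under smoothness. Blanchard et al. (2026) show that a generalized form of smoothness characterizes the distribution families under which VC classes are privately learnable. We know of no published bound of order $o(\log\kappa)$ or $o(\log|\mathcal G|)$ that covers all classes of VC dimension two.

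Approximate private learnability without distributional assumptions is equivalent to finite Littlestone dimension (Alon et al., 2022), and Moran and Yan (2026) give a bound nearly linear in that dimension. However, a cover of a VC class can have Littlestone dimension of order $\log\kappa$. Bounds with iterated-logarithmic dependence on the domain size, much smaller than ours, are known for thresholds (Cohen et al., 2023), classes of VC dimension one (Yan, 2025) and halfspaces (see Karni and Tsfadia, 2026).

Nissim et al. (2026) asked how private sample complexity depends on the size of a class. Stemmer and Tsfadia (2026) proved a lower bound of $\Omega(\log\log\log|\mathcal G|)$ at VC dimension two. Our Theorem 3 shows that no such lower bound can be linear in $\log|\mathcal G|$ at bounded VC dimension. For *partial* classes, logarithmic dependence on the domain size is sometimes necessary even at Littlestone dimension one (arXiv:2612.36889).

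**Techniques from other work.** We use the exponential mechanism (McSherry and Talwar, 2007), amplification by subsampling (Kasiviswanathan et al., 2008), $\varepsilon$-nets (Haussler and Welzl, 1987) and boosting by majority (Freund, 1995). Counting labelings of the sample in a hidden step is due to Beimel et al. (2015). Our reduction to the realizable case follows that paper, Alon et al. (2020) and Li et al. (2025).

Our notion of depth is a distance to instability, as in Dwork and Lei (2009). Giving negligible weight to fragile candidates is also the principle behind the mechanisms of Beimel et al. (2013) and Moran and Yan (2026). Lemma 2 combines a sample compression argument in the spirit of Moran and Yehudayoff (2016) with the standard peeling of a sparse graph by degrees.

## 2 Preliminaries

### 2.1 Privacy model

A dataset is a finite collection of examples from $\mathcal X\times\{\pm1\}$. Repeated examples are treated as distinct, so we use set notation. We write $S+z$ for $S$ with the example $z$ inserted.

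**Definition 1.** An algorithm $\mathcal A$ is *$(\alpha,\beta)$-private* if
$$\Pr[\mathcal A(S)\in E]\le e^\alpha\Pr[\mathcal A(S')\in E]+\beta$$
for all events $E$ and all $S,S'$ that differ by replacing one example. It is *$(\alpha,\beta)$-private under insertion* if this holds for all $S,S'$ that differ by inserting or deleting one example.

The case $\beta=0$ is pure privacy. Privacy parameters add under adaptive composition. For $\alpha\le1$, $(\alpha/2,\beta/3)$-privacy under insertion implies $(\alpha,\beta)$-privacy.

The exponential mechanism chooses one of $j$ fixed candidates with probability proportional to $\exp(-\alpha\cdot\text{loss}/2)$. If one example changes each loss by at most one, it is $(\alpha,0)$-private in both senses. With probability $1-\delta$, its loss is within $(2/\alpha)\ln(j/\delta)$ of the minimum. See Dwork and Roth (2014) for these facts.

### 2.2 Learning model

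The learner receives $m$ independent examples from a distribution $\mathcal P$ with marginal $\mathcal D$ on $\mathcal X$. The *excess error* of a classifier $f$ with respect to a class $\mathcal H$ is
$$\Pr_{\mathcal P}[f(x)\ne y]-\inf_{h\in\mathcal H}\Pr_{\mathcal P}[h(x)\ne y].$$
The learner is *proper* if its output lies in $\mathcal H$. We call $\mathcal D$ *$\kappa$-smooth* with respect to $\mathcal U$ if $\mathcal D(E)\le\kappa\,\mathcal U(E)$ for all measurable $E$. Smoothness is assumed only for accuracy, and privacy must hold for all datasets.

### 2.3 Additional definitions and notation

Throughout, the integers $V,V^*\ge1$ bound the VC dimension of the class and of its dual. By Sauer's lemma, the class induces at most $(j+1)^V$ labelings on any $j$ points. Likewise, the points induce at most $(j+1)^{V^*}$ labelings on any $j$ hypotheses.

We write $\mathrm{err}(h,S)$ for empirical error, and $\mathrm{cor}_S(h)$ for the number of examples of $S$ that $h$ classifies correctly. For a set $C$ of hypotheses, $\mathrm{cor}_S(C)$ counts the examples that every member of $C$ classifies correctly. The letters $c,c_0,c_1$ denote sufficiently large universal constants, and $c$ may change between occurrences.

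## 3 Upper bounds for learning with $(\alpha,\beta)$-privacy

The main step is a routine that takes a class of at most $e^L$ hypotheses and returns a subclass of at most $e^{L/2}$, while nearly preserving the smallest empirical error.

### 3.1 Algorithm

Fix $\beta\in(0,1)$ and $\gamma\in(0,1/3]$, and put $\lambda=\lceil\ln(1/\beta)\rceil$. Let $\mathcal G$ be a class with $|\mathcal G|\le e^L$, where $L\ge12\lambda$. The routine accepts datasets of size at most $n$, and uses the following parameters:

$$\begin{aligned}
g&=\lceil\log_2n\rceil+2,& b&=V\ln(n+1),& K&=\lceil50g^2(b+2)/\gamma\rceil,\\
q&=\lceil gK^2b\rceil,& s&=\lceil c_0(qV^*)^2\rceil,& u&=\lceil(b+1)/\gamma^2\rceil,\\
\eta&=1/(23\lambda),& B&=(L+1)e^{sb},&\theta&=\ln(Bn/\beta)/(\gamma\eta n),\\
k&=\lceil2\theta n\rceil+1,& R&=L^{2/3}+s,&\zeta&=1/(12sR\lambda),
\end{aligned}$$

and $M=\lceil8(5uV^*+\lambda)/\zeta\rceil$. We require

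$$\gamma^2\eta n\ge c_1gk\lambda M.\tag{1}$$

The quantities $g,b,K,q,s,u,1/\eta$ and $k$ are polynomially bounded in $V+V^*+1/\gamma+\ln(nL/\beta)$. The quantities $R$ and $M$ are at most $L^{2/3}$ times such a polynomial. We can therefore fix an $n$ that satisfies (1) and

$$n\le L^{2/3}\big(V+V^*+1/\gamma+\ln(L/\beta)\big)^c.\tag{2}$$

**A public graph.** For $h\in\mathcal G$ and a set of points $T$, let $\mathcal G[h,T]$ be the set of hypotheses that agree with $h$ on $T$. When $|T|\le q$, we call this set a *cell*.

**Lemma 1.** *There are classes $\emptyset=\mathcal G_{-1}\subsetneq\mathcal G_0\subseteq\dots\subseteq\mathcal G_N=\mathcal G$, with $N\le2L^{1/3}$, such that for each $t\ge0$, every cell disjoint from $\mathcal G_{t-1}$ has at most $e^R$ members in $\mathcal G_t$.*

A subset of $\mathcal G_t$ is *$t$-small* if it lies in a cell that has at most $e^R$ members in $\mathcal G_t$. A *$t$-committee* is a nonempty subset of $\mathcal G_t$ of size at most $s$. Committees with different indices $t$ are regarded as different objects.

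**Lemma 2.** *For each $t$, there is a graph on the $t$-committees with degrees at most $2e^{4sR}$, and an integer rank in $[0,L^{1/3}]$ for each $t$-committee, with the following property. If $Y$ is $t$-small, then any two committees that have minimum rank among the $t$-committees inside $Y$ are at distance at most two.*

Both lemmas are proved in Appendix B. Fix these objects, and fix a total order on the $t$-committees in which smaller ranks come first. None of this depends on the data.

**Weights on committees.** The *votes* of a $t$-committee $C$ on a dataset $A$ are the sets $\{h(x):h\in C\}$, one for each point $x$ of $A$. We use four further notions.

- $C$ is a *leader* for $A$ if it is the first $t$-committee with its votes on $A$.
- The *hull* of $C$ on $A$ is the set of $h\in\mathcal G_t$ whose label at each point of $A$ belongs to the vote of $C$ there.
- $C$ is *tight* for $A$ if its hull is $t$-small and $C$ has minimum rank among the $t$-committees inside the hull.
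- $\mathrm{depth}_A(C)$ is the least number of deletions from $A$ after which $C$ is not tight. It equals $k$ if fewer than $k$ deletions never suffice.

There are at most $B$ leaders in total. Define
$$w_A(C)=\exp\big(\mathrm{depth}_A(C)+\theta\,\mathrm{cor}_A(C)\big)$$
for leaders, and $w_A(C)=0$ otherwise. Let $A'$ keep each example of $A$ independently with probability $\eta$, and put
$$W_A=\mathbb E\,w_{A'},\qquad Z_A=\sum_CW_A(C).$$

**Candidate distributions.** A *test* is a nonempty set of the form $\{h\in\mathcal G:h\text{ makes at most }j\text{ mistakes on }T\}$, where $T$ is any list of $u$ labeled examples and $0\le j\le u$. By the dual Sauer bound, the set $\mathcal T$ of tests satisfies $\ln(2|\mathcal T|)\le5uV^*L$. For a distribution $\mu$ on committees, we identify a test $\Gamma$ with the event $C\subseteq\Gamma$.

Let $P$ be the Markov kernel that moves from a committee to a uniformly random member of the set consisting of itself and its neighbors. Put
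$$\mathrm{blur}(\mu)=\sum_{j\ge0}2^{-j-1}\mu P^j.$$
Each finite word $\omega$ over the alphabet $\mathcal T$ defines a distribution $\mu_\omega$ of full support:
$$\mu_\emptyset=\mathrm{blur}(\text{uniform}),\qquad \mu_{\omega\Gamma}=\mathrm{blur}\big(\tfrac12\mu_\omega+\tfrac12\mu_\omega(\cdot\mid\Gamma)\big).$$

We have $\mathrm{blur}(\mu)\ge\frac12\mathrm{blur}(\mu)P$, so the masses of adjacent committees differ by a factor of at most $6e^{4sR}$. Hence

$$\mu_\omega(C)\le e^{12sR}\mu_\omega(C')\quad\text{if $C,C'$ are at distance at most two.}\tag{3}$$

Since $\mathrm{blur}(\mu)\ge\mu/2$, we also have

$$\mu_{\omega\Gamma}(C)\ge\frac{\mu_\omega(C)}{4\mu_\omega(\Gamma)}\quad\text{if }C\subseteq\Gamma.\tag{4}$$

> **Algorithm $\mathcal A_{1/2}$.**
> **Input:** a dataset $S$ with $|S|\le n$.
>
> 1. Draw $A\subseteq S$ with probability proportional to $Z_A^{-\lambda M}$.
> 2. Draw committees $C_1,\dots,C_M$ independently from $W_A/Z_A$.
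> 3. Draw a word $\omega$ with probability proportional to $(2|\mathcal T|)^{-|\omega|}\prod_{i=1}^M\mu_\omega(C_i)^\zeta$.
> 4. Draw $\lfloor e^{L/2}\rfloor$ committees independently from $\mu_\omega$. Return a class $\mathcal G'$ consisting of one member of each, chosen by a fixed rule.

*Figure 1: The halving routine. The weights in Step 3 sum to at most 2.*

### 3.2 Privacy and learning guarantees

We first bound the effect of one example on the routine. Subsampling will later turn the constants below into $e^\alpha$.

**Theorem 1.** *If $|S|<n$, then for every example $z$ and event $E$,*
$$\tfrac12\Pr[\mathcal A_{1/2}(S)\in E]\le\Pr[\mathcal A_{1/2}(S+z)\in E]\le e^{15}\Pr[\mathcal A_{1/2}(S)\in E]+4\beta.$$

**Theorem 2.** *If $|S|=n$, then with probability at least $1-5\beta$,*
$$\min_{h\in\mathcal G'}\mathrm{err}(h,S)\le\min_{h\in\mathcal G}\mathrm{err}(h,S)+16\gamma.$$

These theorems are proved in Appendix C. Repeating the routine and boosting its accuracy gives the next theorem, which is proved in Appendix D.

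**Theorem 3.** *Let $\mathcal G$ be a finite class, and let $\alpha,\beta,\delta,\epsilon\in(0,1)$. Put*
$$\ell=\ln(e|\mathcal G|),\qquad Q=V+V^*+\ln\frac{\ell}{\alpha\beta\delta\epsilon}.$$
*There is an $(\alpha,\beta)$-private learner that, for every $\mathcal P$, has excess error at most $\epsilon$ with probability at least $1-\delta$, provided*

$$m\ge c\,\frac{V+\ln(1/\delta)}{\epsilon^2}+\frac{Q^c\,\ell^{2/3}}{\alpha\epsilon}.\tag{5}$$

*Its output is a majority vote of $O(\log(2/\epsilon))$ members of $\mathcal G$. A proper learner achieves the same guarantees when $m\ge(Q/\epsilon)^c\ell^{2/3}/\alpha$.*

Our main result follows.

**Theorem 4.** *Let $\mathcal H$ be any class of finite VC dimension, let $\mathcal U$ be a public distribution, and let $\kappa\ge1$. Both conclusions of Theorem 3 hold for $\mathcal H$ with $\ell=\ln(e\kappa)$, for all $\mathcal P$ whose marginal is $\kappa$-smooth with respect to $\mathcal U$.*

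*Proof.* As in Chaudhuri and Hsu (2011), take a cover $\mathcal G\subseteq\mathcal H$ of radius $\epsilon/(2\kappa)$ in the metric $\Pr_{\mathcal U}[h(x)\ne h'(x)]$. It does not depend on the data. By smoothness, its best error is within $\epsilon/2$ of the infimum over $\mathcal H$. Haussler (1995) shows that we can take $|\mathcal G|\le e(V+1)(4e\kappa/\epsilon)^V$, so
$$\ln(e|\mathcal G|)\le cV\ln(e/\epsilon)\ln(e\kappa).$$
Passing to a subclass increases neither $V$ nor $V^*$. Apply Theorem 3 with accuracy $\epsilon/2$, and enlarge $c$. ∎

### 3.3 Examples

The first two examples explain the hypotheses of Theorem 4. Accuracy and confidence are small constants throughout.

**Example 1.** Thresholds on $[0,1]$ have $V=V^*=1$. Theorem 1 and Example 1 of Chaudhuri and Hsu (2011) show that every proper $(\alpha,0)$-private learner with $m$ examples fails on some $O(e^{\alpha m})$-smooth distribution. Thus Theorem 4 has no analogue for pure privacy.

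**Example 2.** Let $\mathcal X$ be the disjoint union of $\{0,\dots,2^j-1\}$ and $\{1,\dots,j\}$. For $0\le i<2^j$, let $h_i$ be the threshold at $i$ on the first part, and let it give the binary digits of $i$ on the second. Let $\mathcal U$ be uniform within each part, with mass $2^{-j}$ on the second.

The distance between $h_i$ and $h_{i'}$ under $\mathcal U$ is within a factor of two of $|i-i'|2^{-j}$, so the doubling dimension is $O(1)$. The second part is shattered, and the uniform distribution on it is $2^j$-smooth. Hence, with only a bound on doubling dimension, $\Omega(\log\kappa)$ examples can be necessary even without privacy.

**Example 3.** Every distribution on a finite domain $\mathcal X$ is $|\mathcal X|$-smooth with respect to the uniform distribution. Take $\alpha$ constant and $\beta$ inverse polynomial in $\log|\mathcal X|$. Then any class of bounded VC dimension is privately and properly learnable from
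$$(\log|\mathcal X|)^{2/3}(\log\log|\mathcal X|)^{O(1)}$$
examples, under all distributions. The bound of Kasiviswanathan et al. (2008) is $O(\log|\mathcal X|)$.

## A Uniform convergence

We use three standard facts (Vapnik and Chervonenkis, 1971; Talagrand, 1994; for the third, see Lemma 5 of Chaudhuri and Hsu, 2011). Each holds with probability at least $1-\delta$.

- **(U1)** An i.i.d. sample of size at least $c(V+\ln(1/\delta))/\gamma^2$ estimates the errors of all hypotheses to within $\gamma$.
- **(U2)** A uniformly random subset of a dataset, of a fixed size at least $c(V\ln(2V/\gamma)+\ln(1/\delta))/\gamma^2$, estimates all errors on that dataset to within $\gamma$.
- **(U3)** For a family of sets with growth function $\Pi$, and an i.i.d. sample of size $j$, every set has probability at most twice its empirical frequency plus $c\ln(4\Pi(2j)/\delta)/j$.

## B Combinatorial lemmas

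### B.1 Proof of Lemma 1

By the dual Sauer bound, there are at most $(2(|\mathcal G|+1)^{V^*})^q+1\le e^D$ cells, where $D=4qV^*L$. Since $L\ge12$, we have $L\le\exp(L^{2/3}/2)$. Also $8qV^*\le e^{s/2}$. Therefore $2D\le e^{R/2}$.

We construct the classes downward from $\mathcal G$. Suppose the current class $\mathcal F$ has more than $e^R$ members. Draw $\lfloor De^{-R}|\mathcal F|\rfloor+1$ of them independently. A cell with more than $e^R$ members in $\mathcal F$ is missed with probability less than $e^{-D}$, so some outcome meets all such cells. Take that outcome as the next class. Its size is at most $2De^{-R}|\mathcal F|\le e^{-R/2}|\mathcal F|$.

After at most $2L/R\le2L^{1/3}$ steps we reach a nonempty class of size at most $e^R$, which we call $\mathcal G_0$. ∎

### B.2 Proof of Lemma 2

For each nonempty $t$-small set $X$, fix a cell that witnesses its smallness, and let $\rho(X)$ be the intersection of that cell with $\mathcal G_t$. Draw an arc $C\to C'$ when $C'$ lies in the union of $\rho(X)$ over the nonempty $t$-small subsets $X$ of $C$. Out-degrees are at most $(2^se^R)^s\le\Delta:=e^{2sR}$.

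Let $\Omega_0$ be the set of all $t$-committees. Let $\Omega_{i+1}$ consist of the members of $\Omega_i$ that have more than $\Delta^2$ in-neighbors in $\Omega_i$. Counting arcs gives $|\Omega_{i+1}|\le|\Omega_i|/\Delta$. Define the rank of $C$ as the last $i$ with $C\in\Omega_i$. Since $|\Omega_0|\le e^{sL}$, ranks are at most $L/(2R)\le L^{1/3}$.

Join distinct $C,C'$ by an edge if $C\to C'$ and the rank of $C$ is at least that of $C'$. Every degree is then at most $\Delta+\Delta^2\le2e^{4sR}$.

Now let $C,C'$ have minimum rank inside a $t$-small set $Y$. Cells have fewer than $2^{s_0}$ different intersections with $C\cup C'$, where
$$s_0=\lceil q(V^*\log_2(2s+1)+1)\rceil+2.$$
Given a nonempty $X'\subseteq C\cup C'$, draw $s_0$ members of $X'$ independently. By a union bound, some outcome $X$ has the property that every cell containing $X$ contains more than half of $X'$. In particular, $\rho(X)$ contains more than half of $X'$.

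Apply this repeatedly to the uncovered part of $C\cup C'$. Everything is covered within $\log_2(4s)$ rounds. For large $c_0$ we have $s_0\log_2(4s)\le s$, so the union $C''$ of the chosen sets $X$ is a committee. It lies in $Y$ and has arcs to both $C$ and $C'$. Its rank is at least theirs, so it is equal or adjacent to each of them. ∎

### B.3 Separation that survives deletions

A given hypothesis need not be distinguishable from $\mathcal G_{t-1}$ by a few points. The next lemma finds a nearby hypothesis that is, even after some points are deleted.

**Lemma 3.** *Let $A$ be a dataset of size $a\le n$, and let $r\ge1$ be an integer with $r(N+1)\le\gamma a/(30g)$. For every $h^*\in\mathcal G$, there are $t\ge0$ and $h\in\mathcal G_t$ such that:*

1. *$h$ and $h^*$ disagree on at most $\gamma a$ examples of $A$;*
2. *for every $J\subseteq A$ with $|J|\le r$, some $T\subseteq A\setminus J$ with $|T|\le q$ satisfies $\mathcal G[h,T]\cap\mathcal G_{t-1}=\emptyset$.*

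*Proof.* Suppose not. We construct a random walk that changes many labels, although each step is unlikely to change any given label outside a small set. We then show that there are too few labelings for such a walk to exist.

*One step.* Let $(t,h)$ satisfy condition 1, and let $J$ witness the failure of condition 2. Then $t\ge1$. We claim that some distribution on $h'\in\mathcal G_{t-1}$ satisfies
$$\Pr[h'(x)\ne h(x)]\le\frac1{gK^2}\qquad\text{for all }x\in A\setminus J.$$
Otherwise, the minimax theorem gives a distribution on $A\setminus J$ under which every $h'\in\mathcal G_{t-1}$ disagrees with $h$ with probability greater than $1/(gK^2)$. There are at most $e^b$ labelings of $A$. So $q$ draws from this distribution distinguish $h$ from all of $\mathcal G_{t-1}$ with positive probability, contrary to the choice of $J$.

Let $F=\{x\in A\setminus J:h'(x)\ne h(x)\}$. Its size lies in one of at most $g$ ranges $\{0\},[1,2),[2,4),\dots$. Condition on the most likely range. We obtain a distribution on $\mathcal G_{t-1}$ and a number $\sigma\in\{0,1,2,4,\dots\}$ such that

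$$\sigma\le|F|\le2\sigma,\qquad\Pr[x\in F]\le K^{-2}\ \text{ for all }x.\tag{6}$$

In particular, $\sigma\le a/K^2$. Fix these choices for every such pair $(t,h)$.

*The walk.* Start at $h_0=h^*\in\mathcal G_N$, with a clock $\tau_0=0$. While $\tau_i\le\gamma a$, take the step above from $h_i\in\mathcal G_{N-i}$ to $h_{i+1}$. Denote its data by $J_i,\sigma_i,F_i$, and set $\tau_{i+1}=\tau_i+2\sigma_i+r$. Note that $J_i$ and $\sigma_i$ are determined before the step.

Call $(i,x)$ a *flip* if $x\in A$ and $h_i(x)\ne h_{i+1}(x)$. The number of flips in any stretch of the walk is at most the advance of the clock. Thus $h_i$ satisfies condition 1 whenever $\tau_i\le\gamma a$, and the step is defined. Every step requires $N-i\ge1$, so the clock exceeds $\gamma a$ within $N$ steps. Consequently,

$$\sum_i|F_i|\ge\sum_i\sigma_i\ge\frac{\gamma a-rN}2\ge\frac{\gamma a}4,\qquad\sum_i\sigma_i\le\frac{\gamma a}2+\frac a{K^2}\le\gamma a.\tag{7}$$

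*Three kinds of flips.* A flip $(i,x)$ is *exceptional* if $x\in J_i$ or $\sigma_i<r$. A flip that is not exceptional is called

- *repeated* if there is an earlier flip $(i',x)$ with $\tau_i-\tau_{i'}\le K\sigma_i$;
- *isolated* if there is no other flip $(i',x)$ with $|\tau_i-\tau_{i'}|\le K\sigma_i$.

Suppose $(i,x)$ is of none of the three kinds. Then $x$ has a next flip $(i',x)$, and $\tau_{i'}-\tau_i\le K\sigma_i$. If that flip is also of none of the three kinds, then it is not repeated, which forces $\sigma_{i'}<\sigma_i$. There are at most $g-1$ positive values of $\sigma$. Hence the total number of flips is at most $g$ times the number that are exceptional, repeated or isolated.

There are at most $3rN$ exceptional flips.

Before step $i$, at most $K\sigma_i$ points are eligible for a repeated flip. By (6) and (7), the expected number of repeated flips is at most $\mathbb E\sum_i\sigma_i/K\le\gamma a/K$.

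To count isolated flips, fix a value $\sigma\in[r,a/K^2]$ and a window $[jK\sigma,(j+1)K\sigma)$. Consider the steps with $\sigma_i=\sigma$ and with $\tau_i$ in this window. There are at most $K$ of them. If there are any, let $i_0$ be the first and $i_1$ the last. An isolated flip at one of these steps is the only flip of its point during steps $i_0,\dots,i_1$. That point therefore lies in
$$E=\{x\in A:h_{i_0}(x)\ne h_{i_1+1}(x)\},\qquad |E|\le K\sigma+2\sigma+r\le2K\sigma.$$

Condition on the history before step $i_0$. Then $E$ belongs to a fixed family of at most $e^b$ sets, each of size at most $2K\sigma$. For a fixed set $E'$ in this family and each step under consideration, put $\xi_i=|F_i\cap E'|/(2\sigma)$. By (6), $\xi_i$ lies in $[0,1]$ and has conditional mean at most $1/K$. Therefore
$$\mathbb E\exp\Big(\sum_i\xi_i\Big)\le\Big(1+\frac{e-1}K\Big)^K\le e^2.$$
Jensen's inequality now gives $\mathbb E\max_{E'}\sum_i\xi_i\le b+2$. So these steps contribute at most $2\sigma(b+2)$ isolated flips in expectation.

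Since $K\sigma\le a/K\le\gamma a$, at most $2\gamma a/(K\sigma)$ windows meet $[0,\gamma a]$. Summing over windows and values of $\sigma$, we expect at most $4g(b+2)\gamma a/K$ isolated flips.

The expected total number of flips is thus at most
$$3grN+\frac{5g^2(b+2)\gamma a}K\le\frac{\gamma a}5.$$
This contradicts (7). ∎

## C Proofs for the halving routine

### C.1 Some lemmas

All datasets in this subsection have size at most $n$. If $C$ is a leader for $A+z$, its *parent* $\pi_A(C)$ is the leader for $A$ with the same index $t$ and the same votes on $A$.

**Lemma 4.**

1. *$w_A\le w_{A+z}$ pointwise.*
2. *The leaders for $A+z$ with a given parent $\tilde C$ have total weight at most $3e^2w_A(\tilde C)$ under $w_{A+z}$.*
3. *A leader $C$ for $A+z$ with $\mathrm{depth}_{A+z}(C)\ge2$ is within distance two of its parent.*
4. *The total weight under $w_A$ lies in $[e^k,e^{2k}]$, and hence so does $Z_A$. The leaders of depth at most one have total weight at most $e^k\beta/n$.*

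*Proof.* Inserting an example refines the partition by votes and shrinks hulls. So leaders remain leaders, tightness is preserved, and neither depth nor $\mathrm{cor}$ decreases. This proves part 1.

A leader $C$ and its parent have the same hull on every subset of $A$, and the parent's rank is no larger. Thus the parent is tight for $A\setminus J$ whenever $C$ is. It follows that
$$\mathrm{depth}_A(\pi_A(C))\ge\mathrm{depth}_{A+z}(C)-1.$$
Also $\mathrm{cor}_A(\pi_A(C))\ge\mathrm{cor}_{A+z}(C)-1$, and $\theta\le1$ by (1). There are three possible votes at $z$, so a parent has at most three children. This proves part 2.

If $\mathrm{depth}_{A+z}(C)\ge2$, then $C$ and its parent are both tight for $A$, with the same hull. Part 3 follows from Lemma 2.

The whole class $\mathcal G_0$ is $0$-small. So the first $0$-committee is a leader of depth $k$ for every dataset, and has weight at least $e^k$. The total weight is at most $Be^{k+\theta n}$, and the weight at depth at most one is at most $Be^{1+\theta n}$. Part 4 follows because $k\ge1+\theta n+\ln(Bn/\beta)$. ∎

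**Lemma 5.** *If $|A|\ge\eta n/4$, then for every $h^*\in\mathcal G$ there is a leader $C$ for $A$, of depth $k$, with $\mathrm{cor}_A(C)\ge\mathrm{cor}_A(h^*)-2\gamma|A|$.*

*Proof.* Put $r=k(\lfloor L^{1/3}\rfloor+1)$. By (1) and $M\ge L^{2/3}$,
$$r(N+1)\le6kL^{2/3}\le\gamma|A|/(30g).$$
Take $t$ and $h$ from Lemma 3. For $J\subseteq A$, let $Y_J=\mathcal G_t\cap\mathcal G[h,A\setminus J]$. This set contains $h$. By Lemmas 1 and 3, it is $t$-small whenever $|J|\le r$.

Start with $J=\emptyset$. As long as adding at most $k$ examples to $J$ can lower the minimum rank of a $t$-committee inside $Y_J$, do so. This happens at most $\lfloor L^{1/3}\rfloor$ times, so the final set has $|J|\le r-k$.

Let $C$ be the first $t$-committee inside $Y_J$. Every $t$-committee with the same votes also lies in $Y_J$, so $C$ is a leader. For $|J'|\le k$, the hull of $C$ on $A\setminus J'$ lies in $Y_{J\cup J'}$. That set is $t$-small, and by the stopping rule $C$ has minimum rank inside it. Hence $C$ has depth $k$.

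Finally, all members of $C$ agree with $h^*$ outside a common set of at most $\gamma|A|+r\le2\gamma|A|$ examples. ∎

This proof accounts for the exponent. There are about $L/R$ classes $\mathcal G_t$ and about $L/R$ ranks, so Lemma 5 needs about $(L/R)^2$ examples. Step 3 needs about $R$ examples. The two requirements balance at $R=L^{2/3}$.

### C.2 Proof of Theorem 1

Let $p_S$ be the distribution in Step 1. Let $\Psi(A)$ be the probability of $E$ when Step 1 returns $A$, which does not depend on $S$.

Since $Z_{A+z}\ge Z_A$, inserting $z$ multiplies the normalizing constant of Step 1 by a factor in $[1,2]$. So for all $A\subseteq S$,

$$\tfrac12p_S(A)\le p_{S+z}(A)\le p_S(A),\qquad p_{S+z}(A+z)\le p_S(A)\Big(\frac{Z_A}{Z_{A+z}}\Big)^{\lambda M}.\tag{8}$$

The first inequality proves the lower bound in the theorem. By the last, the sets $A+z$ with $Z_{A+z}>e^{1/M}Z_A$ have total probability at most $e^{-\lambda}\le\beta$. It therefore suffices to prove

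$$\Psi(A+z)\le e^{14}\Psi(A)+3\beta\qquad\text{whenever }Z_{A+z}\le e^{1/M}Z_A.\tag{9}$$

Indeed, (8) and (9) give the upper bound with the factor $1+e^{14}\le e^{15}$.

Write
$$W_{A+z}=W_A+\eta\,\mathbb E[w_{A'+z}-w_{A'}],$$
where the difference is nonnegative by Lemma 4. We generate a draw $C$ from $W_{A+z}/Z_{A+z}$ together with a companion $\tilde C$, as follows.

- With probability $Z_A/Z_{A+z}$, draw $C$ from $W_A/Z_A$ and put $\tilde C=C$.
- Otherwise, draw $(A',C)$ with probability proportional to $\Pr[A']\,(w_{A'+z}-w_{A'})(C)$, and put $\tilde C=\pi_{A'}(C)$. Call such a draw *new*.

By part 2 of Lemma 4, the law of $\tilde C$ is $(1+\phi)W_A/Z_{A+z}$ for a function $\phi$ with $0\le\phi\le3e^2\eta\le1/\lambda$. The mean of $\phi$ under $W_A/Z_A$ is $Z_{A+z}/Z_A-1\le2/M$. Hence $\mathbb E\,\phi(\tilde C)\le4/M$.

Make $M$ independent draws in this way. Each of the following statements fails with probability at most $\beta$.

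(a) *Every new draw has $\mathrm{depth}_{A'+z}(C)\ge2$.* This follows from part 4 of Lemma 4 and $M\le n$.

(b) *At most $3\lambda$ draws are new.* The number of new draws is binomial with mean at most one, so the failure probability is at most $e^{e-1-3\lambda}\le e^{-\lambda}$.

(c) *$\sum_i\phi(\tilde C_i)\le8$.* Since $\lambda\phi\in[0,1]$, we have $\mathbb E\exp(\lambda\sum_i\phi(\tilde C_i))\le e^{4(e-1)\lambda}\le e^{7\lambda}$. Now apply Markov's inequality.

Suppose (a) and (b) hold. By part 3 of Lemma 4 and (3), replacing all $C_i$ by $\tilde C_i$ changes each weight in Step 3 by a factor of at most $\exp(3\lambda\cdot12sR\zeta)=e^3$ in either direction. So it changes the conditional probability of $E$ by a factor of at most $e^6$.

On the event (c), the joint law of the $\tilde C_i$ has density at most $e^8$ with respect to $M$ independent draws from $W_A/Z_A$. Together these two bounds prove (9). ∎

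### C.3 Proof of Theorem 2

Let $h^*$ minimize the error on $S$, and let $\mathrm{opt}=\mathrm{err}(h^*,S)$.

*Step 1.* Call $A$ typical if $|A|\ge n/3$ and $|\mathrm{cor}_A(h)-\mathrm{cor}_S(h)/2|\le\gamma n/2$ for all $h$. By Hoeffding's inequality, a uniformly random subset of $S$ is atypical with probability at most $3e^{b-\gamma^2n/2}$. By part 4 of Lemma 4, $p_S(A)\le e^{k\lambda M}2^{-n}$. So by (1), Step 1 returns an atypical set with probability at most $\beta$. Fix a typical $A$.

*Step 2.* Call the random subset $A'$ typical if $\eta n/4\le|A'|\le2\eta n$ and
$$|\mathrm{cor}_{A'}(h)-\eta\,\mathrm{cor}_S(h)/2|\le\gamma\eta n\qquad\text{for all }h.$$
By Bernstein's inequality and (1), $A'$ is atypical with probability at most $4e^{b-\gamma^2\eta n/c}\le e^{-k}\beta/n$. By part 4 of Lemma 4, atypical sets therefore contribute at most a fraction $\beta/n$ of $Z_A$.

Call a committee *bad* if some member has error greater than $\mathrm{opt}+14\gamma$ on $S$. Put $a^*=\eta\,\mathrm{cor}_S(h^*)/2$, and let $A'$ be typical. Lemma 5 gives a leader of depth $k$ with $\mathrm{cor}_{A'}\ge a^*-5\gamma\eta n$. Every bad committee has $\mathrm{cor}_{A'}\le a^*-6\gamma\eta n$. So bad committees carry at most a fraction $Be^{-\theta\gamma\eta n}=\beta/n$ of the weight $w_{A'}$.

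Since $M\le n$, with probability at least $1-2\beta$ none of $C_1,\dots,C_M$ is bad. Fix such an outcome.

*Step 3.* By Hoeffding's inequality and a union bound, some list of $u$ examples from $S$ estimates all errors on $S$ to within $\gamma$. Hence there is a test $\Gamma$ with
$$\{h:\mathrm{err}(h,S)\le\mathrm{opt}+14\gamma\}\subseteq\Gamma\subseteq\{h:\mathrm{err}(h,S)\le\mathrm{opt}+16\gamma\}.$$
It contains every $C_i$.

Suppose $\mu_\omega(\Gamma)<e^{-L/4}$. By (4), appending $\Gamma$ to $\omega$ multiplies its weight by at least
$$\frac{(e^{L/4}/4)^{\zeta M}}{2|\mathcal T|}\ge\exp\Big(\frac{\zeta ML}8-5uV^*L\Big)\ge\frac1\beta.$$
The map $\omega\mapsto\omega\Gamma$ is injective, so such words have total probability at most $\beta$.

*Step 4.* If $\mu_\omega(\Gamma)\ge e^{-L/4}$, then the probability that no sampled committee lies in $\Gamma$ is at most $\exp(-e^{L/4}/2)\le\beta$. Otherwise $\mathcal G'$ meets $\Gamma$, as required. ∎

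## D Proof of Theorem 3

In this appendix, $L=\ln(e|\mathcal G|)$.

### D.1 A proper learner

**Lemma 6.** *For $\alpha,\beta,\gamma\in(0,1)$, there is an algorithm that is $(\alpha,\beta)$-private under insertion and has the following guarantee. On every dataset $S$ with*
$$|S|\ge\frac{L^{2/3}}\alpha\big(V+V^*+1/\gamma+\ln(L/\beta)\big)^c,$$
*with probability at least $1-\beta$ it returns a member of $\mathcal G$ whose error on $S$ is within $\gamma$ of the minimum.*

*Proof.* We first extend $\mathcal A_{1/2}$ to datasets of any size. If there are more than $n$ examples, keep a uniformly random $n$ of them. For inputs $S$ and $S+z$, the retained sets can be coupled so that they are equal, differ by inserting $z$, or differ by replacing one example with $z$. By the two inequalities of Theorem 1, the probability of an event on $S+z$ is then at most $2e^{15}$ times its probability on $S$, plus $4\beta$.

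Before this truncation, keep each example independently with probability $p=\alpha e^{-17}$. The output laws of the resulting procedure satisfy
$$(1-p)\Pr\nolimits_S[E]\le\Pr\nolimits_{S+z}[E]\le(1+pe^{16})\Pr\nolimits_S[E]+4p\beta.$$
So it is $(\alpha,\beta)$-private under insertion.

If $|S|\ge2n/p$, at least $n$ examples survive, except with probability $e^{-n/4}\le\beta$. In that case the routine receives a uniformly random subset of size $n$. By (U2) and Theorem 2, the minimum error on $S$ increases by at most $18\gamma$, with total failure probability at most $7\beta$.

Now put $j=\lceil\log_2L\rceil+1$. Apply this procedure repeatedly to the current class, with parameters $\alpha/j$, $\beta/(8j)$ and $\gamma/(18j)$. Continue until the bound on the logarithm of the class size is below $12\lceil\ln(8j/\beta)\rceil$. This takes at most $j-1$ stages. Finish with the exponential mechanism at privacy level $\alpha/j$.

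Privacy follows by composition. Accuracy follows by adding the errors and failure probabilities of the stages, and the sample bound follows from (2). ∎

Lemma 6 with privacy parameters $(\alpha/2,\min(\beta,\delta)/3)$ and $\gamma=\epsilon/3$, together with (U1), proves the claim about proper learners.

### D.2 Boosting

**Lemma 7.** *For $\beta,\epsilon\in(0,1)$, there is an algorithm that is $(1,\beta)$-private under insertion and outputs a majority vote of $I=\lceil8\ln(2/\epsilon)\rceil$ members of $\mathcal G$. If its input $T$ is labeled by a member of $\mathcal G$ and*
$$|T|\ge n_1:=\frac{L^{2/3}}\epsilon\Big(V+V^*+\ln\frac L{\beta\epsilon}\Big)^c,$$
*then with probability at least $1-2\beta$ the vote has error at most $\epsilon$ on $T$.*

*Proof.* We use Freund's potential. Let $\xi_1,\dots,\xi_I$ be independent signs, each equal to $+1$ with probability $3/4$. Put
$$\Phi_i(j)=\Pr[j+\xi_{i+1}+\dots+\xi_I\le0].$$
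In round $i$, an example $(x,y)$ with current margin $j=y\sum_{i'<i}h_{i'}(x)$ receives the weight
$$v=\Phi_i(j-1)-\Phi_i(j+1)\in[0,1].$$
Keep each example independently with probability equal to its weight. Obtain $h_i$ by applying Lemma 6 to the kept examples, with parameters $(1/I,\beta/I,1/16)$. A weight depends only on its own example and on earlier outputs, so privacy follows by composition.

The potential of an example changes according to

$$\Phi_i(j+yh_i(x))=\Phi_{i-1}(j)+v\big(\mathbf 1[h_i(x)\ne y]-\tfrac14\big).\tag{10}$$

Let $U$ be the total weight in round $i$. If $U<\epsilon|T|/(2I)$, the total potential increases by less than $\epsilon|T|/(2I)$.

Otherwise, Chernoff bounds give the following, except with probability $3(|T|+1)^Ve^{-U/32}\le\beta/I$. Between $U/2$ and $2U$ examples are kept, and every hypothesis whose mistakes have weight greater than $U/4$ errs on more than $U/8$ kept examples. By Lemma 6, except with probability $\beta/I$, the hypothesis $h_i$ errs on at most $U/8$ kept examples. Its mistakes then have weight at most $U/4$, so by (10) the total potential does not increase.

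The initial potential is $|T|\Phi_0(0)\le|T|e^{-I/8}\le\epsilon|T|/2$. The final potential counts the examples with nonpositive margin, and it is at most $\epsilon|T|$. ∎

### D.3 The non-realizable case

Put $\epsilon'=\epsilon/6$ and $\beta'=\min(\beta,\delta)/6$, and take $n_1$ and $I$ from Lemma 7 with these parameters. Split the sample into a part $S_2$ of size $\lceil16n_1/\alpha\rceil$ and the remainder $S_1$. The learner proceeds as follows.

1. Form $T$ by keeping each point of $S_2$ independently with probability $p=\alpha/8$.
2. For each labeling of $T$ induced by $\mathcal G$, define its loss as the fewest mistakes on $S_1$ of a hypothesis that induces it. Select a labeling by the exponential mechanism with parameter $\alpha$.
3. Run the algorithm of Lemma 7 on $T$ with the selected labels, and return its vote $f$.

*Privacy.* The part $S_1$ is used only in Step 2, which is $(\alpha,0)$-private with respect to it.

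For $S_2$, consider inserting a point into $T$. Each labeling has at most two extensions. Neither has smaller loss than the original, and at least one has the same loss. So each extension is selected with probability at most that of the original labeling. By Lemma 7, the insertion raises the probability of any output event to at most $2e$ times its previous value, plus $\beta'$.

Now fix a position in $S_2$, and let $P_0$ be the output law when that position is omitted from $T$. Whatever example occupies the position,
$$(1-p)P_0(E)\le\Pr[f\in E]\le(1+2ep)P_0(E)+p\beta'.$$
Since $(1+2ep)/(1-p)\le e^\alpha$, the learner is $(\alpha,\beta)$-private.

*Accuracy.* Take the constant in (5) large enough that $|S_1|\ge m/2$. Let $h$ attain the loss of the selected labeling. There are at most $(|S_2|+1)^V$ labelings. So, except with probability $\beta'$, the excess empirical error of $h$ on $S_1$ is at most
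$$\frac{2\big(V\ln(|S_2|+1)+\ln(1/\beta')\big)}{\alpha|S_1|}\le\epsilon'.$$
By (U1), except with a further probability $\beta'$, the hypothesis $h$ has excess error at most $3\epsilon'$.

Except with probability $\beta'$, we have $|T|\ge n_1$. By Lemma 7, except with probability $2\beta'$, the vote $f$ then disagrees with $h$ on at most a fraction $\epsilon'$ of $T$.

Given its size, $T$ is an i.i.d. sample from $\mathcal D$. The disagreement sets between a member of $\mathcal G$ and a vote of $I$ members have growth function at most $(j+1)^{V(I+1)}$. By (U3), except with probability $\beta'$, we have $\Pr_{\mathcal D}[f(x)\ne h(x)]\le3\epsilon'$.

Thus $f$ has excess error at most $6\epsilon'=\epsilon$ with probability at least $1-6\beta'\ge1-\delta$. ∎
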